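\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,geometry,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathbf M}
\newcommand{\Rc}{\mathcal R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\title{How many samples per model?\\
\large Worst-case bounds for Monte Carlo by minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo by minimization (MinMC) learns a pricing map by fitting a function class to payoffs simulated in independently drawn models. We determine how a budget of $N$ samples should be divided among the models when the division is fixed in advance. Prices and conditional variances are bounded. The class contains an $\eps$-approximation of the pricing map and is covered by $e^{N\eps^2}$ uniform balls of radius $\eps$, where $N\eps^2\geq64\log N$. It is accessed only by minimizing losses over it. For every allocation we find, up to logarithms, the best worst-case mean squared error attainable with polynomially many minimizations. The statistical benchmark is $\eps^2$. With $M\leq\eps^{-2}$ samples in each model the error is $\eps M^{-1/2}+\eps^2M$, and with $k$ well-chosen sample sizes it is $\eps^{2-2/(2^{k+1}-1)}$. Over all allocations, the optimal error has the exact order $\eps^2\log\log(1/\eps)$. The lower bounds remain valid for exponentially many minimizations of arbitrary losses. We also give one convex loss whose minimizer attains the benchmark up to logarithmic factors in error and budget.
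\end{abstract}

\section{Introduction}

Let $\Gamma$ be a set of pricing models and let $X$ be a payoff that can be simulated in each of them. The object of interest is the pricing map
\[
 h_0(\theta)=\E_\theta[X],\qquad\theta\in\Gamma,
\]
and errors are measured in $\mathcal L^2(\mu)$ for a probability measure $\mu$ on $\Gamma$. The MinMC method of Detering, Hufnagel and Kr\"uhner \cite{DHK25} draws models $\Theta_1,\dots,\Theta_n$ from $\mu$, forms an average $X_i$ of $M$ payoffs in the model $\Theta_i$, and minimizes $\sum_i(h(\Theta_i)-X_i)^2$ together with a ridge term. Its convergence theory does not single out a value of $M$. In the experiments of \cite{DHK25}, however, the error at a fixed budget $N=nM$ first falls and then rises with $M$. This leaves the basic design question of the method open: how many samples should a model receive?

Classical statistics suggests that one is enough. Suppose that $h_0$ lies in a class $F$ which is covered by $e^{N\eps^2}$ uniform balls of radius $\eps$. Under Gaussian noise, least squares over the centres of the balls has mean squared error $O(\eps^2)$ with $M=1$, and in the worst case no allocation does better. But this estimator needs an exponentially long list of centres. In practice one has no such list. One has a routine that minimizes a given loss over $F$, and we call one use of this routine a \emph{fit}.

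We show that the answer is different for methods that work by fitting. Assume that prices and conditional variances are bounded, that $N\eps^2\geq64\log N$, and that the sample sizes are chosen in advance. In the worst case over the classes above, the best mean squared error attainable with polynomially many fits is as follows.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
allocation & error & sharp up to\\
\hline
one sample per model & $\eps$ & logarithms\\
$M\leq\eps^{-2}$ samples per model & $\eps M^{-1/2}+\eps^2M$ & logarithms\\
best with $k$ different sample sizes & $\eps^{2-2/(2^{k+1}-1)}$ & logarithms\\
best overall & $\eps^2\log\log(1/\eps)$ & constants\\
\hline
\end{tabular}
\end{center}
The first three lines come from one formula that holds for every allocation. So replication does not improve the statistical benchmark, but it brings the benchmark within reach of a fitting routine, up to a factor $\log\log(1/\eps)$. No bounded number of different sample sizes achieves this.

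The mechanism is the following. Consider a region in which a candidate misprices by about $t$. By moving within distance $\eps$, the candidate can follow the noise of an $M$-sample average and lower its squared loss by about $\eps M^{-1/2}$. A fit therefore notices the mispricing only if $t^2\geq\eps M^{-1/2}$. On the other hand, samples beyond the first $t^{-2}$ would be better spent on new models. Each sample size thus serves a window of error sizes, of the form $\sqrt\rho\leq t/\eps\leq\rho$ with $\rho=M^{-1/2}/\eps$. About $\log\log(1/\eps)$ such windows are needed to cover $[\eps,1]$.

For the upper bound we compare candidates in pairs, let each model disregard differences below its window, and solve the resulting game by repeated fits. For the lower bound we hide the true pricing map among decoys that can absorb the information in all small samples.

\subsection{Literature review}

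Training on single simulated payoffs was proposed for derivative pricing in \cite{HS20}, and \cite{DHK25} gives a convergence rate in a reproducing kernel Hilbert space. Replication has been studied for Gaussian process surrogates, where it speeds up the linear algebra and helps to estimate the noise level \cite{BHGL19}. The recent paper \cite{Rep27} studies replication counts for a different target, the distribution of the conditional mean.

That metric entropy governs minimax rates goes back to Le Cam and Birg\'e; see \cite{YB99}. Birg\'e and Massart \cite{BM93} showed that minimum contrast estimators can miss these rates on large classes. For least squares this happens already for convex functions in dimension at least five \cite{KGGS24}. The general rate-optimal estimators of \cite{YB99,RST17} start from a cover of the class, and the efficient estimator of \cite{KP22} is specific to convex functions. All of these works have one observation per design point. Costs of access through an optimization oracle are known in online learning \cite{HK16} and in multicalibration \cite{Oko26}. Our subject is how this cost depends on the allocation of the samples.

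Several tools are borrowed. Estimation by bounded antisymmetric comparisons appears in \cite{AC11,BBS17}. We solve the game by following the perturbed leader \cite{KV05}, with the Gaussian analysis of \cite{ALST14}. One step of the lower bound is the exchangeability argument of scenario optimization \cite{CC05}. Our convex loss is a multiscale form of Vapnik's insensitive loss \cite{Vap95}. Doubly exponential grids also arise, for another reason, in batched bandits \cite{PRCS16}.

Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:case} treats convex multi-asset payoffs. The appendix contains three auxiliary lemmas.

\section{Main results}\label{sec:main}

Let $(\Gamma,\mu)$ be a probability space and let $(P_\theta)_{\theta\in\Gamma}$ be a transition kernel describing the law of $X$. We write $\|\cdot\|$ for the norm of $\mathcal L^2(\mu)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Fix a budget $N\geq3$ and an accuracy $\eps\in(0,1/16]$, put
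\[
 H:=N\eps^2,\qquad\Lambda:=\log(e/\eps),
\]
and suppose that $H\geq64\log N$. Let $F$ be a class of measurable functions from $\Gamma$ to $[-1,1]$.

\begin{assumptions}\
\begin{enumerate}[label=(A\arabic*),leftmargin=2cm]
\item\label{A1} $|h_0(\theta)|\leq1$ and $\Var_\theta[X]\leq1$ for all $\theta\in\Gamma$.
\item\label{A2} There are at most $e^H$ measurable functions from $\Gamma$ to $[-1,1]$, called centres, such that every $h\in F$ is within uniform distance $\eps$ of one of them.
\item\label{A3} There is $g\in F$ with $\|g-h_0\|\leq\eps$.
\end{enumerate}
\end{assumptions}

An \emph{allocation} is a deterministic vector $\M=(M_1,\dots,M_n)$ of positive integers with $\sum_iM_i\leq N$. The data consist of i.i.d.\ models $\Theta_1,\dots,\Theta_n\sim\mu$ and, given these, $M_i$ independent payoffs in the model $\Theta_i$, independently over $i$. Their average is $X_i$.

A \emph{loss} is a map with finitely many real values, defined on the functions from $\Gamma$ to $[-1,1]$. The finite range only serves to guarantee minimizers. In a \emph{fit}, a solver receives a loss and returns one of its minimizers in $F$. A \emph{procedure} knows $\Gamma,\mu,N,\eps$ and all the data, and may randomize. It learns about $F$ only through at most $T$ fits, each of which may depend on the earlier answers. It returns a function $\hat h$, which need not lie in $F$. Solvers and procedures are assumed to be measurable.

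We fix any $T$ with
\[
 N^4\leq T\leq e^{H/2}.
\]
Let $\Rc(\M)$ be the infimum over procedures of the supremum of $\E[\|\hat h-h_0\|^2]$ over all problems satisfying \ref{A1}--\ref{A3} and all solvers. For $J:[\eps,1]\to[0,\infty)$ define
\[
 \Phi(J):=\eps^2+\sup_{\eps\leq t\leq1}\frac{t^2}{1+J(t)/H}.
\]
The information that an allocation makes available to fits at error size $t$ is
\[
 I(t):=\sum_{i:\,M_i\geq\eps^2t^{-4}}\min\{M_it^2,1\}.
\]

\begin{theorem}\label{t:formula}
For every allocation,
\[
 c\,\Lambda^{-2}\,\Phi(I)\leq\Rc(\M)\leq C\,\Lambda^2\,\Phi(I).
\]
The upper bound uses $N^4$ fits with losses of the form $\sum_i\ell_i(h(\Theta_i))$. The lower bound holds already for the uniform distribution on $\Gamma=[0,1]$, Gaussian payoffs of variance one, and $h_0\in F$.
\end{theorem}

The next theorem identifies the best allocations. We write $a\approx b$ if $a/b$ and $b/a$ are at most $C\Lambda^3$.

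\begin{theorem}\label{t:optimal}\
\begin{enumerate}[label=(\roman*)]
\item If $\lfloor N/M\rfloor$ models receive $M\leq\eps^{-2}$ samples each, then
\[
 \Rc(\M)\approx\eps M^{-1/2}+\eps^2M.
\]
\item Let $1\leq k\leq\Lambda$. Over allocations with at most $k$ different entries,
\[
 \inf_{\M}\Rc(\M)\approx\eps^{\,2-2/(2^{k+1}-1)}.
\]
\item Over all allocations,
\[
 c\,\eps^2\log\log(1/\eps)\leq\inf_{\M}\Rc(\M)\leq C\,\eps^2\log\log(1/\eps).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In (i), the best common sample size is about $\eps^{-2/3}$ and gives the error $\eps^{4/3}$. Two sample sizes give $\eps^{12/7}$ and three give $\eps^{28/15}$. The upper bound in (iii) is attained by dividing the budget equally among the sample sizes $\lceil\eps^{-2(1-(2/3)^j)}\rceil$, where $j=0,1,\dots$ runs through $O(\log\log(1/\eps))$ values.
\end{remark}

\begin{remark}
The lower bounds are worst-case statements about black-box access to $F$. They do not say that a particular class needs replication. For instance, kernel ridge regression is rate-optimal with $M=1$ under standard spectral conditions \cite{CD07}. So although the curve in (i) has the shape observed in \cite{DHK25}, we do not claim that it explains those experiments. We also leave open whether a sequential choice of the sample sizes removes the factor $\log\log(1/\eps)$.
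\end{remark}

The losses behind Theorem~\ref{t:formula} are not convex. At the price of logarithms, one approximate minimization of a convex loss is enough. Let $n\geq\eps^{-2}$ be an integer, let $J=\lceil\log_2(1/\eps)\rceil$, and let $B$ be the least odd integer with $B\geq16\Lambda$. For $j=0,\dots,J$ draw $n_j=\lceil n4^{-j}\rceil$ independent models $\Theta_{ji}\sim\mu$. In each of them compute $B$ independent averages of $4^{j+1}$ payoffs, and let $X_{ji}$ be their median, clipped to $[-1,1]$. Set
\[
 V(h):=\frac1n\sum_{j=0}^J4^j\sum_{i=1}^{n_j}\big(|h(\Theta_{ji})-X_{ji}|-2^{-j}\big)_+^2 .
\]

\begin{theorem}\label{t:convex}
Assume \ref{A1} and \ref{A3}. In place of \ref{A2}, assume only that $F$ is covered by at most $e^H$ brackets $\{h:l\leq h\leq u\}$ with $\|u-l\|\leq2\eps$. The scheme above uses at most $C\Lambda^2n$ samples. For $\delta\geq0$, every measurable choice of $\hat h\in F$ with $V(\hat h)\leq\inf_FV+\delta$ satisfies
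\[
 \E[\|\hat h-h_0\|^2]\leq C\big(\Lambda\eps^2+H/n+\delta\big).
\]
In particular, if $H\geq C\Lambda^2$, the error $C(\Lambda^2\eps^2+\delta)$ is attained within the budget $N$.
\end{theorem}

Assumption \ref{A2} constrains $F$ at one scale. If a power law of exponent greater than two is known at all scales, then plain MinMC with a common $M$ and without a ridge term suffices. This simple observation is close to the optimistic rates of \cite{SST10}.

\begin{proposition}\label{p:ls}
Assume \ref{A1} and $h_0\in F$. Suppose that for some $p>2$ and all $t\in(0,1]$ the class $F$ is covered by $\exp(At^{-p})$ uniform balls of radius $t$. Let $n$ models receive $M$ samples each and let $\hat h$ minimize $\sum_i(h(\Theta_i)-X_i)^2$ over $F$. Then
\[
 \E[\|\hat h-h_0\|^2]\leq C_{A,p}\big(M^{-1}+n^{-2/p}\big).
\]
For $M$ of order $N^{2/(p+2)}$ and $n=\lfloor N/M\rfloor$, this is of order $N^{-2/(p+2)}$.
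\end{proposition}

\section{Proofs of the main results}\label{sec:proofs}

Theorems~\ref{t:formula} and~\ref{t:optimal} rest on two bounds without logarithmic losses. They involve the following variants of $I$:
\begin{align*}
 I_-(t)&:=\sum_{i:\,t^2\sqrt{M_i}\,\geq\,\eps\log^2(et/\eps)}\min\{M_it^2,1\},\\
 I_+(t)&:=\sum_{i=1}^n\log(1+M_it^2)\exp\Big(-\frac{\eps}{t^2\sqrt{M_i}}\Big).
\end{align*}

We begin with the upper bound. Let $\phi(x):=\max\{-1,\min\{x,1\}\}$. For a sample size $M$ put
\[
 b:=\max\{M^{-1/2},\eps\},\qquad w:=32\sqrt{\eps b},\qquad\eta:=\eps^2/w,
\]
so that $32\eps\leq w\leq32b$, and define
\[
 \psi(u):=\operatorname{sgn}(u)\min\big\{|u|,\ b,\ \eta(e^{|u|/w}-1)\big\},\qquad
 G(u):=|\psi(u)|\min\{|u|,b\}.
\]
The exponential branch of $\psi$ suppresses the differences that $M$ samples cannot judge. The next lemma shows that moving a candidate by $O(\eps)$ then gains very little.

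\begin{lemma}\label{l:onemodel}
There is a continuous function $W:\R^2\to\R$ such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $|u-v|\leq2\eps$, then $\psi(u)(u/2+z)\geq W(v,z)$ for all $z\in\R$.
\item If $\zeta$ has mean $\beta$ and variance at most $b^2$, then
\[
 \E\Big[\exp\Big(-\phi\Big(\frac{W(v,\zeta)}{64b^2}\Big)\Big)\Big]
 \leq1-\frac1{64b^2}\Big(\frac{G(v)}{16}-8\eps^2-10\beta^2\Big).
\]
\item If $t\in[\eps,1]$ satisfies $t^2\sqrt M\geq\eps\log^2(et/\eps)$ and $|v|=64t$, then $6G(v)/b^2\geq\min\{Mt^2,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p=|\psi(v)|$, $s=\min\{|v|,b\}$ and $G=ps$. Then $p^2\leq G\leq b^2$.

For $0<|u|\leq w$ we have $\eta(e^{|u|/w}-1)\leq2\eps^2|u|/w^2<|u|$. So the linear branch of $\psi$ is active only where $|u|>w$. On all three branches we therefore have $0\leq\psi'\leq(|\psi|+\eta)/w$ almost everywhere. For $|u-v|\leq2\eps$, Gronwall's inequality gives
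\[
 |\psi(u)-\psi(v)|\leq(e^{2\eps/w}-1)(p+\eta)\leq\gamma:=\frac{4\eps}{w}(p+\eta).
\]
If $|v|\leq w$, then $wp\leq2\eps^2$. If $|v|>w$, then $s\geq w/32$ and $wp\leq32G$. Hence
\begin{equation}\label{eq:gamma}
 \gamma b=\frac{wp+\eps^2}{256}\leq\frac G8+\frac{\eps^2}{64},\qquad\text{and so}\qquad\gamma\leq b.
\end{equation}
Using \eqref{eq:gamma} and $2\eps p\leq G/8+8\eps^2$ we get
\[
 \psi(u)u\geq(p-\gamma)_+(s-2\eps)_+\geq G-\gamma b-2\eps p\geq\tfrac34G-9\eps^2.
\]
Thus (i) holds with
\[
 W(v,z):=\tfrac38G-5\eps^2+\psi(v)z-\gamma|z|.
\]

For (ii), note that $\E[|\zeta|]\leq b+|\beta|$, that $p|\beta|\leq G/32+8\beta^2$, and that $\gamma|\beta|\leq\gamma b/4+\beta^2$. Together with \eqref{eq:gamma} this yields
\begin{align*}
 \E[W]&\geq\tfrac3{16}G-6\eps^2-9\beta^2,\\
 \E[W^2]&\leq4\Big(\tfrac9{64}G^2+25\eps^4+(p^2+\gamma^2)(b^2+\beta^2)\Big)\leq b^2(6G+101\eps^2+8\beta^2).
\end{align*}
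Now apply $e^{-\phi(x)}\leq1-x+x^2$, which is valid for all real $x$, to $x=W/(64b^2)$.

For (iii), let $\ell=\log(et/\eps)$, so that $1\leq\ell\leq t/\eps$. Both possible values of $b$ give $w\leq32t/\ell$. Consequently
\[
 \eta(e^{|v|/w}-1)\geq\frac{\eps^2}{32t}(e^{2\ell}-1)\geq\frac t6 .
\]
It follows that $G\geq\min\{t,b\}^2/6$. Since $t\geq\eps$, we have $\min\{t^2/b^2,1\}=\min\{Mt^2,1\}$.
\end{proof}

\begin{proposition}\label{p:upper}
There is a procedure with $N^4$ fits, all with losses of the form $\sum_i\ell_i(h(\Theta_i))$, such that $\E[\|\hat h-h_0\|^2]\leq C\Phi(I_-)$ under \ref{A1}--\ref{A3}.
\end{proposition}

\begin{proof}
\emph{Step 1: the procedure.} Let $b_i,\psi_i,G_i,W_i$ be the objects belonging to $M_i$. Let $[h]$ denote $h$ rounded pointwise to a nearest multiple of $\eps$. Define
\[
 s_i(x,z):=\phi\Big(\frac{\psi_i(x-z)}{64b_i^2}\Big(X_i-\frac{x+z}2\Big)\Big),\qquad
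 S(h',h):=\sum_{i=1}^ns_i\big([h'](\Theta_i),[h](\Theta_i)\big).
\]
Encode $h$ by the vector $x(h)\in\{0,1\}^D$ whose entry $(i,z)$ indicates that $[h](\Theta_i)=z$. Here $D\leq4n/\eps\leq N^{3/2}$. Since $s_i(x,z)=-s_i(z,x)$, we have $S(h',h)=\langle x(h'),Ax(h)\rangle$ for an antisymmetric matrix $A$ determined by the data. Moreover, $|x(h)|=\sqrt n$ and $|Ax(h)|\leq\sqrt D$.

For $r=1,\dots,N^4$ draw a fresh standard Gaussian vector $Z_r\in\R^D$ and let $h_r\in F$ maximize
\[
 h\mapsto\sum_{l<r}S(h,h_l)+D\sqrt n\,\langle x(h),Z_r\rangle .
\]
This is one fit with a loss of the required form. The output $\hat h$ is the average of the $h_r$. Let $g$ be as in \ref{A3}. Since $nD^{3/2}\leq N^4$, Lemma~\ref{l:game}, applied conditionally on the data, gives
\begin{equation}\label{eq:equilibrium}
 \E\Big[N^{-4}\sum_rS(g,h_r)\Big]\leq\frac32 .
\end{equation}

\emph{Step 2: a uniform lower bound on $S(g,\cdot)$.} Put $\bar G:=\sum_iG_i/b_i^2$. For each centre $f$ let $v_f=[g]-f$ and
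\[
 Y_f:=\frac1{1024}\int\bar G(v_f)\,d\mu-\sum_{i=1}^n\phi\Big(\frac{W_i\big(v_f(\Theta_i),X_i-[g](\Theta_i)\big)}{64b_i^2}\Big).
\]
Apply Lemma~\ref{l:onemodel}(ii) given $\Theta_i$, with $\beta=(h_0-[g])(\Theta_i)$. Then integrate over $\Theta_i$ and use $1+x\leq e^x$. We have $\|h_0-[g]\|\leq3\eps/2$ and $\sum_ib_i^{-2}\leq N$, so independence yields $\E[e^{Y_f}]\leq e^{H/2}$. By Jensen's inequality, $Y:=\max_fY_f$ satisfies $\E[Y]\leq3H/2$.

Let $h\in F$ be within distance $\eps$ of the centre $f$ and let $u=[g]-[h]$. Then $|u-v_f|\leq2\eps$ everywhere, and $X_i-([g]+[h])/2=u/2+X_i-[g]$ at $\Theta_i$. Lemma~\ref{l:onemodel}(i) and the monotonicity of $\phi$ show that
\begin{equation}\label{eq:uniform}
 \int\bar G(v_f)\,d\mu\leq1024\,\big(S(g,h)+Y\big).
\end{equation}

\emph{Step 3: the error.} If $64\eps\leq|v|\leq64$, then $I_-(|v|/64)\leq6\bar G(v)$ by Lemma~\ref{l:onemodel}(iii). By the definition of $\Phi$, every $|v|\leq64$ therefore satisfies
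\[
 v^2\leq64^2\,\Phi(I_-)\big(1+6\bar G(v)/H\big).
\]
Also $|v_f|\leq3$ and $\|h-h_0\|\leq\|v_f\|+3\eps$. With \eqref{eq:uniform} we obtain, simultaneously for all $h\in F$,
\[
 \|h-h_0\|^2\leq C\,\Phi(I_-)\Big(1+\frac{S(g,h)+Y}{H}\Big).
\]
Average this over $h=h_r$ and take expectations. The claim follows from \eqref{eq:equilibrium}, the bound on $\E[Y]$ and convexity of the squared norm.
\end{proof}

We turn to the lower bound.

\begin{proposition}\label{p:lower}
Let $\mu$ be uniform on $\Gamma=[0,1]$. For every procedure with at most $e^{H/2}$ fits there are a class $F$ satisfying \ref{A2}, a solver and $h_0\in F$ such that, for $X\sim\mathcal N(h_0(\theta),1)$ under $P_\theta$,
\[
 \E[\|\hat h-h_0\|^2]\geq c\,\Phi(I_+).
\]
\end{proposition}

\begin{proof}
Since $I_+(\eps)\leq H$, the supremum in $\Phi(I_+)$ is at least $\eps^2/2$. It is therefore enough to fix $t\in[\eps,1]$ and prove the lower bound $mt^2/256$, where
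\[
 m:=\big(1+16C_0I_+(t)/H\big)^{-1}
\]
and $C_0$ is the constant of Lemma~\ref{l:transport}.

\emph{Step 1: a random problem.} Let $U=\eps\mathbb Z\cap[-t,t]$. Divide $[0,m)$ into $L=8N^2$ equal cells. Let $\mathcal G$ be the finite set of functions that vanish outside $[0,m)$ and take a constant value from $U$ on each cell, and let $\Pi$ be the uniform distribution on $\mathcal G$. For $A\subset\mathcal G$, let $A^\eps$ consist of the elements of $\mathcal G$ within uniform distance $\eps$ of $A$. With $K=\lfloor e^H\rfloor-1$, draw $h_0,f_1,\dots,f_K$ independently from $\Pi$ and set
\[
 F_0:=\{f_1,\dots,f_K\}^\eps,\qquad F:=F_0\cup\{h_0\}.
\]
Every realization satisfies \ref{A1}--\ref{A3}. The solver breaks ties by a fixed enumeration of $\mathcal G$. Each loss thus defines a strict order on $\mathcal G$, and a fit returns the first element of the class in that order.

Consider the \emph{dry run}, in which the procedure has the same data and the same internal randomness but the fits are performed over $F_0$. Let $\tilde h$ be its output. Let $A\subset\mathcal G$ be the set of functions that strictly precede the answer in at least one of its fits. If $h_0\notin A$, then by induction over the fits the real run equals the dry run, and $\hat h=\tilde h$.

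\emph{Step 2: the set $A^\eps$ is small under the prior.} Draw another independent $f_0\sim\Pi$ and run the procedure over $\{f_0,\dots,f_K\}^\eps$. Call an index $l$ essential if some answer lies in $\{f_l\}^\eps$ and in none of the other $K$ balls. At most $e^{H/2}$ indices are essential. By exchangeability, $0$ is essential with probability at most $e^{H/2}/(K+1)$.

If $0$ is not essential, all answers lie in $F_0$, so this run equals the dry run. No element of $\{f_0\}^\eps$ precedes any of its answers, which means that $f_0\notin A^\eps$. As $f_0$ is independent of $A$, we conclude that
\begin{equation}\label{eq:exchange}
 \E[\Pi(A^\eps)]\leq e^{H/2}/(K+1)\leq2e^{-H/2}.
\end{equation}

\emph{Step 3: the set $A$ is small under the posterior.} Condition on the data, on $f_1,\dots,f_K$ and on the internal randomness. This determines $A$ and $\tilde h$. The conditional law $\Pi'$ of $h_0$ is its posterior given the data, which is a product over the cells.

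Let $\Omega_0$ be the event that no cell contains two of the models. Then $\Pbb(\Omega_0)\geq15/16$. On $\Omega_0$ define a product measure $\nu$ on $\mathcal G$ by using the measure from Lemma~\ref{l:transport} in each occupied cell and the prior in each empty cell. The product of the couplings in that lemma shows that $\Pi'(A)\leq\nu(A^\eps)$. Each model falls into $[0,m)$ with probability $m$, and therefore
\[
 \E[\KL(\nu\|\Pi)\mathbf 1_{\Omega_0}]\leq C_0\,m\,I_+(t)\leq H/16.
\]
The variational formula for relative entropy, applied to $\frac H2\mathbf 1_{A^\eps}$, gives
\[
 \tfrac H2\,\nu(A^\eps)\leq\KL(\nu\|\Pi)+e^{H/2}\,\Pi(A^\eps).
\]
With \eqref{eq:exchange} and $H\geq64$ we obtain
\[
 \Pbb(h_0\in A)=\E[\Pi'(A)]\leq\frac1{16}+\frac2H\Big(\frac H{16}+2\Big)\leq\frac14 .
\]

\emph{Step 4: the dry run is inaccurate.} At least $L/2$ cells are empty. Under $\Pi'$, the values of $h_0$ on them are independent and uniform on $U$. Let $j=\lfloor t/\eps\rfloor$. An open interval of length $j\eps$ contains at most $j$ of the $2j+1$ points of $U$. So on each empty cell, $h_0$ differs from the cell average of $\tilde h$ by at least $j\eps/2\geq t/4$ with probability at least $1/2$. With probability at least $1/2$ this happens on at least half of the empty cells, and then $\|\tilde h-h_0\|^2\geq mt^2/64$.

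By Step 3, $\|\hat h-h_0\|^2\geq mt^2/64$ with probability at least $1/4$. Hence some realization of $(F,h_0)$ has mean squared error at least $mt^2/256$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:formula}]
For $t\in[\Lambda\eps,1]$, every model counted in $I(t/\Lambda)$ satisfies $t^2\sqrt{M_i}\geq\eps\Lambda^2$. Thus $I_-(t)\geq I(t/\Lambda)$. For smaller $t$ we have $t^2\leq\Lambda^2\eps^2$. Hence $\Phi(I_-)\leq2\Lambda^2\Phi(I)$, and Proposition~\ref{p:upper} gives the upper bound.

Now let $t\in[\eps,1]$ and $t'=t/\sqrt{2\Lambda}$. If $t'<\eps$, then $t^2\leq2\Lambda\Phi(I_+)$. Otherwise we split $I_+(t')$ into three parts.
\begin{itemize}
\item Models with $M_i<\eps^2t^{-4}$ contribute at most $\sum_iM_ie^{-2\Lambda}\leq H$.
\item Models with $M_i>\eps^{-4}$ contribute at most $H$, since $\log(1+M_i)\leq\sqrt{M_i}\leq M_i\eps^2$.
\item Every other model contributes at most $4\Lambda\min\{M_it^2,1\}$.
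\end{itemize}
So $1+I_+(t')/H\leq4\Lambda(1+I(t)/H)$. Therefore $\Phi(I)\leq C\Lambda^2\Phi(I_+)$, and Proposition~\ref{p:lower} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:optimal}]
(i) We have $I(t)=0$ for $t^2<\eps M^{-1/2}$ and $I(t)\geq Nt^2/(2M)$ otherwise. Also $I(1)\leq N/M$. Thus $\Phi(I)$ is comparable to $\eps M^{-1/2}+\eps^2M$, and Theorem~\ref{t:formula} applies.

(ii) Let $q=\eps^{-2/(2^{k+1}-1)}$ and $m_j=q^2\eps^{-2}(\eps^2/q)^{2^{1-j}}$. This sequence increases and satisfies
\[
 m_0=\eps^2,\qquad m_1=q,\qquad m_{k+1}=\eps^{-2},\qquad m_{j+1}=q\sqrt{m_j}/\eps .
\]
Put $t_j^2=\eps/\sqrt{m_j}=q/m_{j+1}$, so that $t_0=1$ and $t_k^2=q\eps^2$.

If $\M$ has at most $k$ different entries, then one of the intervals $[m_j,m_{j+1})$ with $0\leq j\leq k$ contains none of them. For this $j$ we have $I(t_j)\leq N/m_{j+1}=Nt_j^2/q$. As $t_j^2\geq q\eps^2$, it follows that $\Phi(I)\geq q\eps^2/2$.

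Conversely, for $j=1,\dots,k$ give $\lceil m_j\rceil$ samples to each of $\lfloor N/(k\lceil m_j\rceil)\rfloor$ models. Since $2k\leq H$, these are at least $N/(4km_j)$ models. For $t\in[t_j,t_{j-1}]$ they are counted in $I(t)$, and $m_jt^2\leq q$. Hence $I(t)\geq Nt^2/(4kq)$ on $[t_k,1]$, and $\Phi(I)\leq5kq\eps^2$. Theorem~\ref{t:formula} completes the proof.

(iii) For the upper bound choose $\rho^*\geq e$ such that $\rho^{1/3}\geq\log^2(e\rho)$ for all $\rho\geq\rho^*$. Let $\rho_j=\eps^{-(2/3)^j}$ and $t_j=\eps\rho_j$, and let $k$ be the first index with $\rho_k<\rho^*$. If $k=0$, then $\eps>1/\rho^*$ and the output $\hat h=0$ suffices. Otherwise $k\leq C\log\log(1/\eps)$ and $2k\leq H$. Divide the budget equally among the sample sizes $\lceil t_{j-1}^{-2}\rceil$, $1\leq j\leq k$. As in (ii), at least $Nt_{j-1}^2/(4k)$ models have the $j$-th size. For $t\in[t_j,t_{j-1}]$ they are counted in $I_-(t)$, because
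\[
 t^2/t_{j-1}\geq\eps\rho_{j-1}^{1/3}\geq\eps\log^2(et/\eps).
\]
So $I_-(t)\geq Nt^2/(4k)$ on $[t_k,1]$, and Proposition~\ref{p:upper} gives the error $Ck\eps^2$.

For the lower bound let $\M$ be arbitrary. This time put
\[
 k=\lfloor\tfrac12\log_2\log_2(1/\eps)\rfloor\geq1,\qquad\rho_j=\eps^{-2^{-j}},\qquad t_j=\eps\rho_j.
\]
Then $\rho_k\geq2^{2^k}$ and $\rho_{j-1}=\rho_j^2\geq2\rho_j$ for $1\leq j\leq k$. Fix a sample size $M$ and let $x=\eps\sqrt M$. From $\log(1+s^2)\leq\min\{s,s^2\}$ and $e^{-z}\leq\min\{1,1/z\}$ we get
\[
 \sum_{j=1}^k\frac{\log(1+Mt_j^2)}{Mt_j^2}\exp\Big(-\frac{\eps}{t_j^2\sqrt M}\Big)
 \leq\sum_{j=1}^k\min\Big\{1,\ \frac1{x\rho_j},\ x\rho_{j-1}\Big\}\leq5 .
\]
Indeed, the indices with $x\rho_j\geq1$ contribute at most $2$, so do those with $x\rho_{j-1}\leq1$, and at most one index remains. Multiplying by $M=M_i$ and summing over $i$ gives $\sum_jI_+(t_j)/t_j^2\leq5N$. Hence $I_+(t_j)\leq5Nt_j^2/k$ for some $j$. Since $\rho_j^2\geq k$,
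\[
 \Phi(I_+)\geq\frac{\eps^2\rho_j^2}{1+5\rho_j^2/k}\geq\frac{k\eps^2}6 ,
\]
and Proposition~\ref{p:lower} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:convex}]
We have $n\leq4^jn_j\leq5n$ and $J+1\leq2\Lambda$, which gives the number of samples. Call $(j,i)$ good if $|X_{ji}-h_0(\Theta_{ji})|\leq2^{-j}$. By the inequalities of Chebyshev and Hoeffding, this fails with probability at most $e^{-B/8}\leq\eps^2$ given $\Theta_{ji}$. For $g$ from \ref{A3} it follows that
\[
 \E[V(g)]\leq5(J+1)\big(\|g-h_0\|^2+4\eps^2\big)\leq50\Lambda\eps^2.
\]

Fix a bracket that meets $F$, and let $\Delta(\theta)\leq2$ be the distance from $h_0(\theta)$ to $[l(\theta),u(\theta)]$. Let $Z$ count the good pairs $(j,i)$ with $\Delta(\Theta_{ji})\geq3\cdot2^{-j}$. Every $h$ in the bracket satisfies $Z\leq nV(h)$ and $\|h-h_0\|\leq\|\Delta\|+2\eps$. Moreover,
\[
 \E[Z]\geq\frac n2\sum_{j=0}^J4^{-j}\mu(\Delta\geq3\cdot2^{-j})\geq\frac n{72}\big(\|\Delta\|^2-9\eps^2\big).
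\]
By Lemma~\ref{l:count} there is $Y$ with $\E[Y]\leq H$ such that $\E[Z]\leq2Z+2Y$ for all brackets. Hence every $h\in F$ satisfies
\[
 \|h-h_0\|^2\leq26\eps^2+288\big(V(h)+Y/n\big).
\]
Insert $\hat h$, use $V(\hat h)\leq V(g)+\delta$, and take expectations. For the last assertion choose $n$ of order $N/\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ls}]
Let $\mu_n$ be the empirical measure of the models and let $u=\hat h-h_0$. Comparing the losses of $\hat h$ and $h_0$ and using the triangle inequality gives $\E[\int u^2d\mu_n]\leq4/M$. If $f$ is a centre at radius $t$ for $\hat h$, then
\[
 \{|u|>3t\}\subset\{|f-h_0|>2t\}\subset\{|u|>t\}.
\]
Lemma~\ref{l:count}, applied to the middle sets for all centres, yields $Y_t$ with $\E[Y_t]\leq At^{-p}$ and
\[
 \mu(|u|>3t)\leq2\mu_n(|u|>t)+2Y_t/n.
\]
Let $t$ run through $1,\frac12,\frac14,\dots,\tau$, where $\tau\leq n^{-1/p}<2\tau$. Then
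\[
 \|u\|^2\leq9\tau^2+36\sum_tt^2\mu(|u|>3t)\leq9\tau^2+96\int u^2d\mu_n+\frac{72}n\sum_tt^2Y_t .
\]
Since $p>2$, the last term has expectation at most $C_{A,p}\,\tau^{2-p}/n$, which is of order $n^{-2/p}$.
\end{proof}

\section{Case study}\label{sec:case}

We illustrate the effect of replication in an analytic example. Let $\theta\in\Gamma=[0,1]^d$ be the vector of initial prices of $d\geq5$ assets, and let $\mu$ be uniform. Suppose that the terminal prices are $\theta_1Z_1,\dots,\theta_dZ_d$ with square integrable returns $Z_l$, as in a multivariate Black--Scholes model. For a convex Lipschitz payoff, such as a basket, spread or best-of call, the pricing map is convex and Lipschitz. After rescaling the payoff, \ref{A1} holds and $h_0$ belongs to the class $F$ of convex $1$-Lipschitz functions with values in $[-1,1]$.

By Bronshtein's theorem \cite{Bro76}, $F$ is covered by $\exp(C_dt^{-d/2})$ uniform balls of radius $t$. Least squares over $F$ is a convex program of size polynomial in $n$ and $d$. Proposition~\ref{p:ls} shows that MinMC with
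\[
 M\asymp N^{4/(d+4)}\qquad\text{has mean squared error}\qquad O\big(N^{-4/(d+4)}\big).
\]
For comparison, \cite{KGGS24} treats the closely related classes of bounded convex and of Lipschitz convex functions under Gaussian noise. There $N^{-4/(d+4)}$ is the minimax rate, while least squares with $M=1$ has worst-case error of order $N^{-2/d}$ up to logarithms. With eight assets, for example, averaging about $N^{1/3}$ payoffs per model gives the rate $N^{-1/3}$, against $N^{-1/4}$ for single-sample least squares on those classes.

\appendix
\section{Auxiliary results}

The first lemma is the smoothing argument of \cite{ALST14}, specialized to an antisymmetric game.

\begin{lemma}\label{l:game}
Let $\mathcal X\subset\R^D$ be finite and let $A$ be antisymmetric, with $|x|\leq\sqrt n$ and $|Ax|\leq\sqrt D$ on $\mathcal X$. Let $Z_1,Z_2,\dots$ be independent standard Gaussian vectors and $\sigma=D\sqrt n$. Let $x_r$ maximize $\langle x,\sum_{l<r}Ax_l+\sigma Z_r\rangle$ over $\mathcal X$. Then, for every $R\in\mathbb N$,
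\[
 \E\Big[\max_{x\in\mathcal X}\sum_{r=1}^R\langle x,Ax_r\rangle\Big]\leq nD^{3/2}+\frac R2 .
\]
\end{lemma}

\begin{proof}
Let $\Psi(y)=\E[\max_x\langle x,y+\sigma Z\rangle]$ and let $x^*$ be the almost surely unique maximizer. Then $\nabla\Psi(y)=\E[x^*]$. Differentiating the Gaussian density gives $\nabla^2\Psi(y)=\sigma^{-1}\E[x^*Z^\top]$, which has operator norm at most $\sqrt n/\sigma=1/D$.

Put $y_r=\sum_{l\leq r}Ax_l$ and $a=\nabla\Psi(y_{r-1})$. Given the past, $x_r$ has mean $a$. By Taylor's formula, the conditional expectation of $\Psi(y_r)$ is at most
\[
 \Psi(y_{r-1})+\langle a,Aa\rangle+\tfrac12=\Psi(y_{r-1})+\tfrac12 .
\]
Finally, $\Psi(0)\leq\sigma\sqrt{nD}=nD^{3/2}$, and $\max_x\langle x,y_R\rangle\leq\Psi(y_R)$ by Jensen's inequality.
\end{proof}

The second lemma bounds the information in one model that a move of size $\eps$ cannot absorb.

\begin{lemma}\label{l:transport}
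Let $t\geq\eps$ and let $\xi$ have the uniform law $\pi$ on $U=\eps\mathbb Z\cap[-t,t]$. Let $\pi'$ be the posterior of $\xi$ given $M$ independent $\mathcal N(\xi,1)$ observations. There is a probability measure $\nu$ on $U$, determined by the observations, which can be coupled with $\pi'$ at distance at most $\eps$ and satisfies
\[
 \E[\KL(\nu\|\pi)]\leq C_0\log(1+Mt^2)\exp\Big(-\frac{\eps}{t^2\sqrt M}\Big)
\]
with an absolute constant $C_0$.
\end{lemma}

\begin{proof}
Let $\nu=\pi$ if the total variation distance between $\pi'$ and $\pi$ is at most $1/|U|$, and let $\nu=\pi'$ otherwise. In the first case the distribution functions differ by at most $1/|U|$, so the quantile coupling moves each point by at most one grid step. In the second case there is nothing to move.

Put $s=t\sqrt M$ and $z=\eps/(ts)$. If $s>1$, then $z<1$, and the capacity bound for the Gaussian channel gives $\E[\KL(\pi'\|\pi)]\leq\frac12\log(1+s^2)$. This proves the claim in that case.

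Let $s\leq1$ and write the sample mean as $\xi+Z/\sqrt M$. Up to a constant, the log-likelihood is
\[
 \ell(x)=-\tfrac M2(x-\xi)^2+\sqrt MZ(x-\xi).
\]
Its oscillation on $U$ is at most $\omega=2s(1+|Z|)$. With $\pi_a\propto e^{a\ell}\pi$ we have
\[
 \KL(\pi'\|\pi)=\int_0^1a\,\Var_{\pi_a}[\ell]\,da\leq\omega^2/8 .
\]
By Pinsker's inequality the total variation distance is at most $\omega/4$. Since $|U|\leq3t/\eps$, the second case can occur only if $\frac32(1+|Z|)>z$. Therefore
\[
 \E[\KL(\nu\|\pi)]\leq\tfrac12s^2e^{-z}\,\E\big[(1+|Z|)^2e^{3(1+|Z|)/2}\big]\leq C_0\log(1+s^2)\,e^{-z}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:count}
Let each of $Z_1,\dots,Z_K$ be a sum of independent Bernoulli variables. Then $Y=\max_l(\E[Z_l]/2-Z_l)$ satisfies $\E[Y]\leq\log K$.
\end{lemma}

\begin{proof}
We have $\E[e^{-Z_l}]\leq\exp(-(1-e^{-1})\E[Z_l])\leq e^{-\E[Z_l]/2}$. Thus $\E[e^Y]\leq K$, and Jensen's inequality gives the claim.
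\end{proof}

\end{document}
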